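# AdWords on Distributed Servers: How Stale Can the Budgets Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

How much revenue does a search engine lose when its servers cannot see each other's latest decisions? We study the AdWords problem with small bids, where queries are routed adversarially and ads delivered beyond a budget go unpaid. For $m$ servers that never coordinate, we determine the optimal competitive ratio exactly; it is asymptotic to $\sqrt{2/m}$. For arbitrarily many servers that coordinate periodically, suppose each advertiser's bids between two coordinations total at most $\delta$ times its budget. We show that the ratio $1-1/e$ is impossible for $\delta\ge 1.4$, that it remains achievable for $\delta\le1$, and that the optimal ratio for large $\delta$ is $2/\sqrt\delta-3/\delta+O(\delta^{-3/2})$.

## 1 Introduction

In the AdWords problem, advertisers with daily budgets bid on queries, and each query must be allocated as it arrives. Mehta, Saberi, Vazirani and Vazirani [13] showed that the optimal competitive ratio is $1-1/e$ when bids are small compared to budgets. Their Algorithm 1 multiplies each bid by $1-e^{x-1}$, where $x$ is the fraction of the bidder's budget already spent, and selects the largest product.

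This rule needs the current value of $x$ at every query. The closing discussion of [13] raises a setting where it is unavailable: the queries are handled by many servers, which reconcile their accounts only from time to time.

Stale accounts can be expensive. Suppose two bidders with equal budgets bid almost the same amount on one keyword, and a budget's worth of its queries arrive together at different servers. Algorithm 1 gives them all to the higher bidder. If the remaining queries interest only that bidder, half of the revenue is lost.

In this paper we ask how far the guarantee of [13] can be extended to this setting. We prove lower bounds against all randomized algorithms, and give algorithms that match them or come close.

### 1.1 Previous work

For distributed servers, [13] proposed its randomized Algorithm 2, which replaces $x$ by a random rank. The ratio $1-1/e$ claimed for it is absent from the journal version. With independent ranks, its ratio is now known to lie between $0.508$ [17] and $0.624$ [12, 17]. Even this algorithm must learn at once when a budget runs out. The assumption of small bids is also essential: without it, $1-1/e$ is impossible on a single server [15].

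Grimsman, Ali, Hespanha and Marden [9] analyze the greedy algorithm for submodular maximization when each decision sees only some of the earlier ones. For $m$ isolated servers their guarantee is $1/(m+1)$. Awerbuch, Hajiaghayi, Kleinberg and Leighton [2], and Dobzinski, Nisan and Oren [6], prove polynomial lower bounds for matching without interaction. Hiding a private neighbor among shared ones is a standard device in that literature, and the one-round case of our Lemma 4 is an example of this kind.

Sarkar [16] studies essentially our information pattern, and bounds the overspending of pacing rules under stochastic arrivals. Delayed information has also been studied for other online problems [1] and for load balancing [14]. In the batch model of Feng and Niazadeh [8], one allocator sees a whole batch, which makes the problem easier. To our knowledge, optimal competitive ratios for distributed AdWords were not previously known.

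### 1.2 Our results

Throughout, bids are small, an adversary routes the queries, and a bidder pays the smaller of its budget and the total of its winning bids.

We first consider $m$ servers that never coordinate. The optimal ratio is the root $\Gamma_m\in(0,1)$ of

$$m\left(\ln\frac1{1-\Gamma}-\Gamma\right)=1-\Gamma. \tag{1}$$

Thus $\Gamma_1=1-1/e$, $\Gamma_2\approx0.536$, $\Gamma_{10}\approx0.324$, and $\Gamma_m=\sqrt{2/m}-O(1/m)$. The lower bound survives even if the servers may coordinate at moments of their own choosing, provided the number of coordinations is sublinear in the number of bidders. It is matched by changing one constant in Algorithm 1.

**Algorithm A:** Let $\psi_m(x)=\max\{0,\,1-(1-\Gamma_m)e^x\}$. A server multiplies each bid by $\psi_m(x)$, where $x$ is the fraction of that bidder's budget which this server has allocated. It selects the largest product, and discards the query if all products are zero.

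We then consider arbitrarily many servers that coordinate periodically. Say that the *load* is at most $\delta$ if, between two coordinations, each bidder's bids (winning or not) total at most $\delta$ times its budget. One might expect every positive load to cost something. In fact there is a threshold:

- For $\delta\ge1.4$, the optimal ratio is strictly below $1-1/e$ (Theorem 10).
- For $\delta\le1$, it is exactly $1-1/e$ (Theorem 16).
- For large $\delta$, it is $2/\sqrt\delta-3/\delta+O(\delta^{-3/2})$ (Theorem 17).

For example, if no bid exceeds an $\epsilon$ fraction of its bidder's budget, then coordinating once every $\lfloor1/\epsilon\rfloor$ queries loses nothing as $\epsilon\to0$. We do not locate the threshold within $[1,1.4]$.

### 1.3 Two new techniques

Lower bounds for online matching conceal the *owner* of a query, the bidder who receives it in the optimal allocation. To obtain a bound at small load, we let each owner collect its queries over many periods. The servers see all past queries, and could hope to infer the owners from them. We prevent this by keeping several equally valid optimal allocations alive, and by building each new query from independent copies of the previous stage.

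The algorithm for bounded load does not track spending. Each bidder has a *level*, which plays the role of $e^{x-1}$, and a list of queries that are waiting to raise it. The list carries less than one budget's worth of bids from one period to the next. The inequality $u/(1+u/2)\le\ln(1+u)$ shows that two budgets' worth can be processed together without loss. This leaves room for a load of one.

Several ingredients are borrowed. The elimination sequence of Section 3 is the triangular instance of [11, 13]. Splitting revenue between bidders and queries comes from [3, 5], and checking the split on sets of queries follows [10]. Dividing a query by equalizing marginal prices is standard [4, 8], and our lists resemble those used for free disposal [7].

## 2 Problem Definition

There are $N$ bidders with known budgets $B_i$, and $m$ servers. Bidder $i$ bids $c_{iq}\le\epsilon B_i$ on query $q$, where $\epsilon\le1/2$. An input, fixed in advance, is a sequence of queries divided into *periods*, with a server specified for each query.

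That server must immediately allocate the query to a bidder or discard it. It knows its own queries so far, and all queries and decisions of completed periods. The servers may share random bits and have unlimited computing power.

If the bids allocated to bidder $i$ total $X_i$, the revenue is $\mathrm{ALG}=\sum_i\min\{B_i,X_i\}$. The best offline revenue is OPT. An algorithm is $\alpha$-competitive if $E[\mathrm{ALG}]\ge\alpha\,\mathrm{OPT}$ on every input under consideration.

**Definition:** An input has *load* at most $\delta$ if $\sum_{q\text{ in the period}}c_{iq}\le\delta B_i$ for every bidder and every period. Let $\rho(m,\delta)$ be the limit, as $\epsilon\to0$, of the best competitive ratio on such inputs with $m$ servers. We write $\rho(m,\infty)$ when the load is unrestricted, so that the whole day may be one period, and put $\rho(\infty,\delta)=\inf_m\rho(m,\delta)$.

The function $\rho$ is nonincreasing in both arguments. Theorem 15 of [13] states that no randomized algorithm beats $1-1/e$ on a single server, even with small bids. Making each query its own period gives $\rho(m,\delta)\le1-1/e$.

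Let $S_i$ be the set of queries that OPT gives to bidder $i$, and let $O_i\le B_i$ be what OPT collects from $i$. Both of our algorithms are analyzed through the following lemma.

**Lemma 1** *Suppose the numbers $\lambda_q\ge0$, $P_i$ and $R_i$ satisfy $\sum_q\lambda_q=\sum_iP_i$ and*

$$\forall\,i:\qquad R_i-P_i+\sum_{q\in S_i}\lambda_q\ \ge\ \Gamma\,O_i. \tag{2}$$

*Then $\sum_iR_i\ge\Gamma\cdot\mathrm{OPT}$.*

This follows by summing (2), since the sets $S_i$ are disjoint. When checking (2) for one bidder, we drop the index $i$ and measure money in units of that bidder's budget.

## 3 Servers That Never Coordinate

### 3.1 A lower bound

Our hard instances have unit budgets and bids in $\{0,\epsilon\}$. A *block of volume $v$ on a set $A$* consists of $v/\epsilon$ identical queries, sent to one server, on which exactly the members of $A$ bid. All volumes will be rational, so $\epsilon$ can be taken arbitrarily small.

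By Yao's principle [18], it suffices to bound deterministic algorithms on a random input. We may assume that every query goes to someone who bids on it. Reassigning the other queries cannot lower the revenue, and the servers can go on simulating the original decisions.

Each block will have an *owner* among its bidders, and each bidder will own total volume 1. Certain bidders are called *survivors*. At the end of the input, each survivor receives a *final block* of volume 1 on itself alone.

**Lemma 2** *In such an instance, let $Y$ be the volume of non-final blocks that the algorithm gives to survivors. Then $\mathrm{OPT}=N$ and $\mathrm{ALG}\le N-Y$.*

**Proof:** Giving each block to its owner exhausts every budget. If there are $T$ survivors, the non-final blocks have volume $N-T$. So the other bidders pay at most $N-T-Y$, and the survivors pay at most $T$. □

**Definition:** An *elimination* of a set of $n$ bidders down to $t$ has rounds $j=n,n-1,\dots,t+1$. In round $j$, a block of volume 1 arrives on the $j$ remaining bidders. Then a uniformly random one of them is removed and becomes the owner of that block. The last $t$ bidders are survivors.

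**Lemma 3** *If the server learns nothing about the order of removal except through the blocks of the elimination, the expected volume it gives to the survivors is $t\sum_{j=t+1}^n1/j$.*

**Proof:** Given what the server has seen in round $j$, each of the $j$ remaining bidders survives with probability $t/j$. □

We now run one elimination on each server, all with the same survivors.

**Lemma 4** *For all $1\le t<n$, there is a distribution over $m$-server inputs on which every algorithm has*

$$\frac{E[\mathrm{ALG}]}{\mathrm{OPT}}\ \le\ 1-\frac{mt\sum_{j=t+1}^n1/j}{t+m(n-t)}.$$

*If $n=t+1$, these inputs have load at most $m$.*

**Proof:** Let $N=t+m(n-t)$. Divide the bidders uniformly at random into a set $C$ of size $t$ and $m$ ordered lists of length $n-t$. In the first period, server $s$ receives an elimination of $C$ together with the $s$th list, whose members are removed in list order. The final blocks of $C$ arrive in a second period.

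Given the set of $n$ bidders that a server sees, their order of removal is uniformly random. Hence Lemma 3 applies to each server, and Lemma 2 gives the bound. If $n=t+1$, the first period has only $m$ blocks. □

The left side of (1) increases with $\Gamma$ and the right side decreases. So $\Gamma_m$ is well defined and at most $1-1/e$.

Put $z=1-\Gamma_m$ and $t=\lceil zn\rceil$, and let $n\to\infty$. The bound of Lemma 4 tends to

$$1-\frac{mz\ln(1/z)}{z+m(1-z)}.$$

By (1), the denominator equals $m\ln(1/z)$, so this limit is $\Gamma_m$.

### 3.2 Analysis of Algorithm A

**Lemma 5** *Algorithm A is $\Gamma_m/(1+m\epsilon)$-competitive.*

**Proof:** Write $\psi=\psi_m$, $\Gamma=\Gamma_m$ and $\Psi(x)=\int_0^x\psi$. Equation (1) says that $m\Psi(\infty)=1-\Gamma$. Let $\lambda_q$ be the largest product at query $q$, and let $P_i$ be the sum of $\lambda_q$ over the queries allocated to $i$.

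Fix a bidder. Let $x_s$ be the amount that server $s$ allocates to it, and put $X=\sum_sx_s$, $x^*=\max_sx_s$ and $R=\min\{1,X\}$. We claim that

$$R-\sum_s\Psi(x_s)\ \ge\ \Gamma-\psi(x^*). \tag{3}$$

If $X>1$, the left side is at least $1-m\Psi(\infty)=\Gamma$. If $X\le1$, it equals

$$\sum_s\int_0^{x_s}(1-\psi)\ \ge\ \int_0^{x^*}(1-\psi)\ \ge\ \int_0^{x^*}(-\psi')\ =\ \Gamma-\psi(x^*).$$

Since $\psi$ vanishes beyond 1, each $x_s$ is at most 2, and so $X\le2mR$. Since $\psi$ is 1-Lipschitz,

$$P\ \le\ \sum_s\Psi(x_s)+\epsilon X/2\ \le\ \sum_s\Psi(x_s)+m\epsilon R.$$

The allocation rule gives $\sum_{q\in S}\lambda_q\ge\psi(x^*)\,O$. Together with (3), $\psi\le\Gamma$ and $O\le1$, this yields

$$(1+m\epsilon)R-P+\sum_{q\in S}\lambda_q\ \ge\ \Gamma-\psi(x^*)+\psi(x^*)\,O\ \ge\ \Gamma\,O.$$

Now apply Lemma 1. □

Hence we get:

**Theorem 6** *For every $m$, $\rho(m,\infty)=\Gamma_m$.*

## 4 A Lower Bound for Periodic Coordination

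In this section we fix $\delta$ satisfying

$$\delta^2\left(1-e^{-1/\delta}\right)>1. \tag{4}$$

This implies $\delta>1$. It holds for $\delta=1.4$, because $e^{-5/7}<0.4896<1-1/1.96$.

Let $k$ be a large integer, and let $r\le k$ be the least integer with $\sum_{h=k-r+1}^k1/h\ge1/\delta$. Let $\mu\le\delta$ be the reciprocal of this sum. For $1\le j\le r$, put

$$h_j=k-r+j,\qquad w_j=r+1-j,\qquad \eta_j=\mu/h_j.$$

Then $w_j+h_j=k+1$ and $\sum_j\eta_j=1$. Let $n$ be a large multiple of $(k+1)^r$. There are $n$ servers and $N=(r+1)n$ bidders.

**The first phase** has $r$ periods. Initially all bidders are *cold*. At the start of period $j$, the cold bidders are arranged in *tables*, each with $(k+1)^{j-1}$ rows and $w_j+1$ columns, so that there are $n$ rows in all. Divide the tables into groups of $k+1$ by a fixed rule, and do the following independently in each group.

1. Name the tables $T_0,\dots,T_k$ in uniformly random order, with indices taken modulo $k+1$.
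2. Independently in each table, number the columns $0,\dots,w_j$ in uniformly random order.
3. For each $u\in\{0,\dots,k\}$ and each row number $g$, issue a block of volume $\eta_j$ on $k+1$ bidders. The bidder in *position* $a\in\{1,\dots,k+1\}$ comes from row $g$ of table $T_{u+a}$. It is the entry in column $a$ if $a\le w_j$, and the entry in column 0 otherwise.
4. Declare the bidders in the columns numbered 0 to be *hot*, and remove those columns. Stack the $k+1$ tables into one, aligning columns with equal numbers.

The $n$ blocks of the period go to distinct servers, by a fixed rule that depends only on the group, $u$ and $g$.

Let $H_j$ be the set of $n$ bidders that turn hot in period $j$. After period $r$, each table has one column. Call the set of these $n$ remaining bidders $H_{r+1}$.

**Lemma 7** *The first phase has load at most $\delta$. Each of its blocks contains exactly one member of $H_{r+1}$, and the blocks containing any such member have total volume 1.*

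**Proof:** In period $j$, a bidder that stays cold lies in one block, and a bidder that turns hot lies in $h_j$ blocks. So the load is at most $h_j\eta_j=\mu$, and a member of $H_{r+1}$ lies in blocks of total volume $\sum_j\eta_j=1$.

After each period, the cold members of any block issued so far lie in one table, with exactly one in each column. This holds for new blocks by step 3, and step 4 preserves it for old ones. At the end only one column is left. □

We make the members of $H_{r+1}$ the owners of these blocks. Put

$$y_j=\mu+\eta_1+\dots+\eta_{j-1},\qquad x_j=\frac{y_j}{k+1}\qquad(1\le j\le r).$$

**Lemma 8** *For every algorithm and every $j\le r$, the expected volume given to $H_j$ in the first phase is $nx_j$. Moreover, $\sum_{j=1}^rx_j=1-\frac1{k+1}$.*

**Proof:** Fix a period $j$, all random choices of earlier periods, and one server. This determines the group, $u$ and $g$ of the server's block.

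Given the naming in step 1, the block contains one entry of row $g$ from each table of the group. By step 2, these entries are uniform and independent. So the distribution of the block, as a set of bidders, is the same for every naming. The naming is therefore independent of everything the server sees.

It follows that any bidder the server selects is in each position with probability $1/(k+1)$. So period $j$ gives $H_j$ an expected volume of $n\eta_jh_j/(k+1)=n\mu/(k+1)$. It gives the bidders that stay cold an expected volume of $n\eta_jw_j/(k+1)$.

Given everything up to the end of period $j$, a cold bidder is equally likely to end in each of the $w_j$ sets $H_{j+1},\dots,H_{r+1}$. Each of these sets therefore receives $n\eta_j/(k+1)$ in expectation from period $j$. Summing over periods proves the first claim. It also shows that $H_{r+1}$ receives $n/(k+1)$ of the total volume $n$, which proves the second. □

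**The second phase** runs, for each $j\le r$, an elimination of $H_j$ down to $t_j=\lceil ne^{x_j-1}\rceil$, using fresh randomness. The final blocks follow. Every block of this phase has its own period, so the load is $1<\delta$.

**Lemma 9** *For fixed $k$ and $n\to\infty$, every algorithm has*

$$\frac{E[\mathrm{ALG}]}{\mathrm{OPT}}\ \le\ 1-\frac1e\cdot\frac1{r+1}\sum_{j=1}^re^{x_j}+o(1).$$

**Proof:** The survivors in $H_j$ form a uniformly random subset, whatever happened in the first phase. By Lemmas 8 and 3,

$$E[Y]=\sum_{j=1}^rt_j\Bigl(x_j+\sum_{l=t_j+1}^n\frac1l\Bigr).$$

The inner sum tends to $1-x_j$, so $E[Y]/n\to\sum_je^{x_j-1}$. Now apply Lemma 2. □

**Theorem 10** *If $\delta$ satisfies (4), there is a finite $m$ with $\rho(m,\delta)<1-1/e$. In particular this holds for every $\delta\ge1.4$, even with equal budgets and bids in $\{0,\epsilon\}$.*

**Proof:** By Lemma 9, it suffices to find $k$ with $\sum_je^{x_j}>r+1$. By Lemma 8 and $e^x\ge1+x+x^2/2$,

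$$\sum_{j=1}^re^{x_j}\ \ge\ r+1+\frac1{k+1}\left(\frac{\sum_jy_j^2}{2(k+1)}-1\right).$$

As $k\to\infty$, we have $\mu\to\delta$ and $(k-r)/k\to e^{-1/\delta}$. Also, uniformly in $j$,

$$y_j=\mu+1-\mu\sum_{h=h_j}^k\frac1h=\delta+1+\delta\ln\frac{h_j}k+o(1).$$

Therefore

$$\begin{aligned}\frac1{k+1}\sum_jy_j^2\ &\to\ \int_{e^{-1/\delta}}^1(\delta+1+\delta\ln v)^2\,dv\\ &=\Bigl[v\bigl((1+\delta\ln v)^2+\delta^2\bigr)\Bigr]_{e^{-1/\delta}}^1\\ &=1+\delta^2\bigl(1-e^{-1/\delta}\bigr).\end{aligned}$$

By (4) this exceeds 2, so every large $k$ works. The statement for all $\delta\ge1.4$ follows by monotonicity. □

Near $\delta=1.4$ the gap given by this proof is very small. At larger loads the loss is substantial: Lemma 4 with $m=3$, $t=2$ and $n=3$ gives $\rho(3,3)\le3/5$.

## 5 An Algorithm for Periodic Coordination

The algorithm has one parameter, $z_0\in(0,1)$. Each bidder $i$ has a *level* $z(i)$, initially $z_0$, and a *list*, initially empty. These change only between periods, and the servers need to know only the levels.

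**Algorithm B**

*When a query $q$ arrives.* For each bidder with $c_{iq}>0$ and each $\lambda\ge0$, let

$$\ell_i(\lambda)=1-\frac\lambda{c_{iq}},\qquad p_i(\lambda)=\begin{cases}1-z(i)/\ell_i(\lambda)&\text{if }\ell_i(\lambda)>z(i),\\0&\text{otherwise.}\end{cases}$$

Let $\lambda_q$ be the least $\lambda\ge0$ with $\sum_ip_i(\lambda)\le1$. Put $\ell_{iq}=\ell_i(\lambda_q)$ and $p_{iq}=p_i(\lambda_q)$. Using fresh random bits, allocate $q$ to bidder $i$ with probability $p_{iq}$, and discard it with the remaining probability.

*When a period ends.* For each bidder $i$:

1. Add to its list the queries of this period with $p_{iq}>0$.
2. Raise $z(i)$ to the largest $y\ge z(i)$ such that
$$\sum_{q\in\text{list}}\frac{c_{iq}}{B_i}\bigl(\min\{\ell_{iq},y\}-z(i)\bigr)\ \ge\ y-z(i). \tag{5}$$
3. Delete the queries whose $\ell_{iq}$ is at most the new level.

Each $p_i(\lambda)$ is continuous, nonincreasing and eventually zero. So $\lambda_q$ exists, and $\sum_ip_{iq}=1$ whenever $\lambda_q>0$. In step 2, the value $y=z(i)$ qualifies and the left side is continuous and bounded. So the largest $y$ exists, and it satisfies (5) with equality. The levels and probabilities depend only on the input, and not on the random bits.

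### 5.1 Analysis of Algorithm B

Let the load be at most $\delta$, and put $D=1+\delta$. Define $P_i=\sum_qp_{iq}\lambda_q$, so that $\sum_iP_i=\sum_q\lambda_q$.

Fix a bidder, scale its budget to 1, and consider only the queries on which it bids. Call its bid $b_q$ the *weight* of $q$. Then $\lambda_q=b_q(1-\ell_q)$, and the expected amount allocated to the bidder is $x=\sum_qb_qp_q$.

**Lemma 11** *Whenever step 2 is executed, the list has total weight at most $D$.*

**Proof:** The weight left after step 3 is the right derivative of the left side of (5) at the new level. That side is piecewise linear, so if this weight were at least 1, a larger $y$ would qualify. Hence it is less than 1. The next period adds at most $\delta$. □

Let there be $T$ periods, and let $z_j$ be the level after the $j$th update. For $q$ on the list at that update, define the *piece*

$$d_{qj}=\min\{\ell_q,z_j\}-z_{j-1}\ \ge\ 0.$$

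The queries left on the list at the end are exactly those with $\ell_q>z_T$. For these, define a last piece $d_{q,T+1}=\ell_q-z_T$. All other pieces are zero. Put

$$z_{T+1}=z_T+\sum_qb_q(\ell_q-z_T)^+.$$

By equality in (5) and this definition,

$$\sum_qb_qd_{qj}=z_j-z_{j-1}\qquad(1\le j\le T+1). \tag{6}$$

If $q$ arrives when the level is $z$ and $p_q>0$, its pieces add up to $\ell_q-z=p_q\ell_q$. So for every $q$,

$$\sum_jd_{qj}=p_q\ell_q. \tag{7}$$

**Lemma 12** *We have $x-P=z_{T+1}-z_0$, and $\;x-P+\sum_{q\in S}\lambda_q\ge(1-z_0)\,O$.*

**Proof:** Since $x-P=\sum_qb_qp_q\ell_q$, the first claim follows from (6) and (7).

Choose $o_q\in[0,b_q]$ for $q\in S$ with $\sum_{q\in S}o_q=O\le1$. Then

$$\sum_{q\in S}o_q(\ell_q-z_0)\ \le\ (z_T-z_0)\,O+\sum_qb_q(\ell_q-z_T)^+\ \le\ z_{T+1}-z_0\ =\ x-P.$$

Since $\ell_q\le1$, we also have $\sum_{q\in S}o_q(1-\ell_q)\le\sum_{q\in S}\lambda_q$. Add the two inequalities. □

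This is inequality (2) for a bidder who pays all of $x$. It remains to control how far $x$ can exceed the budget.

**Definition:** Let $f(u)=u/(1+u/D)$. Say that $z_0$ is *admissible* for $D$ if

$$\sum_jf(u_j)\ \le\ z_0\prod_j(1+u_j)$$

for every finite sequence of numbers $u_j\ge0$.

**Lemma 13** *If $z_0$ is admissible for $D$, then $P\le z_0$.*

**Proof:** Let $u_j=z_j/z_{j-1}-1$. Whenever $d_{qj}>0$, we have $\ell_q\ge z_{j-1}+d_{qj}$. So by (7),

$$x\ \le\ \sum_{j=1}^{T+1}\sum_qb_q\,\frac{d_{qj}}{z_{j-1}+d_{qj}}.$$

The function $d\mapsto d/(z_{j-1}+d)$ is concave and vanishes at 0. By Lemma 11, the queries with $d_{qj}>0$ have weight at most $D$. Pad this weight to $D$ with zero pieces. By Jensen's inequality and (6), the inner sum is at most

$$\frac{z_j-z_{j-1}}{z_{j-1}+(z_j-z_{j-1})/D}=f(u_j).$$

Hence $x\le z_0\prod_j(1+u_j)=z_{T+1}$. By Lemma 12, $P=x-z_{T+1}+z_0\le z_0$. □

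**Proposition 14** *If $z_0$ is admissible for $1+\delta$, then Algorithm B is $(1-\sqrt{2\epsilon})(1-z_0)$-competitive on inputs of load at most $\delta$, for any number of servers.*

**Proof:** Let $R=\min\{1,x\}$ and $\Gamma=1-z_0$. If $x\le1$, then (2) is Lemma 12. If $x>1$, then $R-P\ge1-z_0\ge\Gamma O$ by Lemma 13, and (2) holds again. So $\sum_iR_i\ge\Gamma\cdot\mathrm{OPT}$ by Lemma 1.

The amount $X$ actually allocated to the bidder is a sum of independent variables in $[0,\epsilon]$. It has mean $x$ and variance at most $\epsilon x$. If $x\le1$, then $(X-1)^+\le X\,|X-x|$, and the Cauchy–Schwarz inequality gives

$$E(X-1)^+\ \le\ \sqrt{(x^2+\epsilon x)\,\epsilon x}\ \le\ x\sqrt{2\epsilon}.$$

If $x>1$, apply the same bound to $X/x\le X$. In both cases, $E\min\{1,X\}\ge(1-\sqrt{2\epsilon})R$. □

### 5.2 Choosing the initial level

**Lemma 15** *(a) The value $1/e$ is admissible for $D\le2$. (b) The value $(1+1/\sqrt D)^{-2}$ is admissible for $D\ge9$.*

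**Proof:** Write $\Pi=\prod_j(1+u_j)$. We use $u/(1+u/2)\le\ln(1+u)$ for $u\ge0$, and $\ln\Pi\le\Pi/e$.

(a) We have $\sum_jf(u_j)\le\ln\Pi\le\Pi/e$.

(b) Let $z_0=(1+1/\sqrt D)^{-2}$, so that $z_0\ge9/16$. For $u>0$,

$$\frac{1+u}{f(u)}=1+\frac1D+\frac1u+\frac uD\ \ge\ \frac1{z_0}.$$

Suppose some $f(u_j)$ is at least 1, say $f(u_1)$. Since $f(u)\le u$,

$$\sum_jf(u_j)\ \le\ f(u_1)\Bigl(1+\sum_{j>1}u_j\Bigr)\ \le\ z_0\Pi.$$

Otherwise $u_j<1+u_j/D$ for every $j$. Then $1+u_j/2\le\frac32(1+u_j/D)$, so $f(u_j)\le\frac32\ln(1+u_j)$. Hence

$$\sum_jf(u_j)\ \le\ \frac3{2e}\,\Pi\ \le\ \frac9{16}\,\Pi\ \le\ z_0\Pi.\qquad\square$$

Part (a) and Proposition 14 give:

**Theorem 16** *With $z_0=1/e$, Algorithm B is $(1-\sqrt{2\epsilon})(1-1/e)$-competitive on inputs of load at most 1. Hence $\rho(m,\delta)=1-1/e$ for every $m$ and every $0<\delta\le1$.*

For large loads, the same algorithm meets the lower bound in its first two terms.

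**Theorem 17** *As $\delta\to\infty$,*

$$\rho(\infty,\delta)=\frac2{\sqrt\delta}-\frac3\delta+O(\delta^{-3/2}).$$

*Moreover, $\rho(m,\delta)=\Theta\bigl(1/\sqrt{\min\{m,\delta\}}\bigr)$ for all $m,\delta\ge1$.*

**Proof:** For $\delta\ge8$, Lemma 15(b) and Proposition 14 give

$$\rho(\infty,\delta)\ \ge\ 1-\bigl(1+1/\sqrt{1+\delta}\bigr)^{-2}.$$

For the other direction, let $M=\lfloor\min\{m,\delta\}\rfloor$. Apply Lemma 4 with $M$ servers, $t=\lceil\sqrt M\rceil$ and $n=t+1$. This gives

$$\rho(m,\delta)\ \le\ 1-\frac{Mt}{(t+1)(t+M)}=1-\left[\Bigl(1+\frac1{\sqrt M}\Bigr)^2+\frac{(t-\sqrt M)^2}{tM}\right]^{-1}.$$

The last fraction is at most $M^{-3/2}$. The first claim follows from $1-(1+s)^{-2}=2s-3s^2+O(s^3)$. For the second, combine the same bound with $\rho(m,\delta)\ge\max\{\Gamma_m,\rho(\infty,\delta)\}$. □

## 6 Variations on the Model

In this section we examine three changes to the model:

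1. Different bidders are coordinated at different times.
2. The servers decide when to coordinate.
3. Delivering ads beyond a budget is forbidden.

**1:** The analysis of Algorithm B treats each bidder separately. So Proposition 14 holds unchanged if each bidder has its own division of the day into periods of load at most $\delta$.

**2:** Suppose that the day is one period, but a server handling a query may *call* for an immediate exchange of all information.

**Proposition 18** *Fix $m$. An algorithm that makes $o(N)$ calls in expectation on inputs with $N$ bidders has competitive ratio at most $\Gamma_m$, even with arbitrarily small bids.*

**Proof:** Fix $\gamma>0$. Take a distribution from Lemma 4 with bound at most $\Gamma_m+\gamma$, and let $N_0$ be its number of bidders. Present $N/N_0$ independent copies in succession, on disjoint sets of bidders.

Consider one copy, and fix the random bits of the algorithm and the earlier copies. Define a second algorithm for this copy, in which each server acts as if no other server calls during the copy. If the server would itself call, it discards its remaining queries.

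Lemma 4 applies to the second algorithm, and the two algorithms agree unless a call occurs during the copy. Each copy yields revenue at most $N_0$. So the total expected revenue is at most $(\Gamma_m+\gamma)N+N_0\cdot o(N)$. □

**3:** With one server and small bids, it makes no difference whether excess ads are unpaid or forbidden. With two servers it does, and Theorem 16 depends on our convention.

**Proposition 19** *Let $m\ge2$ and $\delta>0$. Algorithms that never allocate beyond a budget on inputs of load at most $\delta$ have competitive ratio bounded away from $1-1/e$ on those inputs, even with arbitrarily small bids.*

**Proof:** Let $K=\lceil2/\delta\rceil$, $\theta=1-2^{-K}$ and $0<x<1$. Run an elimination of $n$ bidders down to $t=\lceil ne^{-x}\rceil$, giving each query its own period. Split each final block into $K$ equal parts. Each part arrives in its own period, at a random one of two fixed servers. Then $\mathrm{OPT}=n$.

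Fix the random bits of the algorithm. Sending a part to both servers would also respect the load. So the amounts that the two servers would allocate from it sum to at most the remaining budget. In expectation, each part therefore uses at most half of what remains. A survivor that spent $y$ during the elimination ends with expected spending at most $\theta+(1-\theta)y$.

A query allocated in round $j$ goes to a survivor with probability $t/j$. Hence, whether or not queries are discarded,

$$E[\mathrm{ALG}]\ \le\ \theta t+\sum_{j=t+1}^n\Bigl(1-\frac{\theta t}j\Bigr)=n\bigl(1-e^{-x}(1-\theta+\theta x)\bigr)+o(n).$$

At $x=1$, the function $e^{-x}(1-\theta+\theta x)$ equals $1/e$ and has derivative $(\theta-1)/e<0$. So any $x$ slightly below 1 proves the claim. □

## 7 Discussion

Let $\delta^*$ be the supremum of the loads at which $\rho(\infty,\delta)=1-1/e$. We have shown that $1\le\delta^*\le1.4$, and its exact value remains open. Algorithm B reserves a full budget's worth of room for queries carried over from earlier periods. A rule that adapts to the weight actually carried over might tolerate a larger load.

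The construction of Section 4 uses a very large number of servers. It would be interesting to find the threshold for two servers, each of which remembers its own decisions.

Finally, we have assumed that a coordination brings a bidder's record fully up to date. If reports are always in transit, a level can rise while queries allocated at the old level are still unreported. We do not know whether $1-1/e$ survives a constant amount of such delay.

## References

[1] S. Albers, M. Charikar, and M. Mitzenmacher. Delayed information and action in on-line algorithms. *Information and Computation*, 170:135–152, 2001.

[2] B. Awerbuch, M. Hajiaghayi, R. Kleinberg, and T. Leighton. Online client-server load balancing without global information. *SODA*, 2005.

[3] N. Buchbinder, K. Jain, and J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. *ESA*, 2007.

[4] N. Devanur and K. Jain. Online matching with concave returns. *STOC*, 2012.

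[5] N. Devanur, K. Jain, and R. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. *SODA*, 2013.

[6] S. Dobzinski, N. Nisan, and S. Oren. Economic efficiency requires interaction. *STOC*, 2014.

[7] J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. Pál. Online ad assignment with free disposal. *WINE*, 2009.

[8] Y. Feng and R. Niazadeh. Batching and optimal multi-stage bipartite allocations. arXiv:2211.16581.

[9] D. Grimsman, M. S. Ali, J. Hespanha, and J. Marden. The impact of information in distributed submodular maximization. arXiv:1807.10639.

[10] Z. Huang, Q. Zhang, and Y. Zhang. AdWords in a panorama. *FOCS*, 2020.

[11] R. Karp, U. Vazirani, and V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.

[12] J. Liang, Z. G. Tang, Y. E. Xu, Y. Zhang, and R. Zhou. On the perturbation function of Ranking and Balance for weighted online bipartite matching. arXiv:2210.10370.

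[13] A. Mehta, A. Saberi, U. Vazirani, and V. Vazirani. AdWords and generalized on-line matching. *FOCS*, 2005. Journal version: *J. ACM*, 54(5), 2007. Numbering refers to the conference version.

[14] M. Mitzenmacher. How useful is old information? *IEEE Trans. Parallel and Distributed Systems*, 11(1):6–20, 2000.

[15] D. Panigrahi and I. Zhang. The competitive ratio of online budgeted allocation is strictly smaller than $1-1/e$. arXiv:2610.41136.

[16] D. Sarkar. When privacy moves ML-mediated decisions on device: information and incentive misalignment in auctions. arXiv:2609.33312.

[17] R. Udwani. Adwords with unknown budgets and beyond. arXiv:2110.00504.

[18] A. C. Yao. Probabilistic computations: toward a unified measure of complexity. *FOCS*, 1977.
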